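# The Limits of Black-Box Structured Estimation with Single-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study single-index models (SIMs) with standard Gaussian measurements in $\mathbb R^p$, where the parameter lies in a set $\mathcal K$ of unit vectors with Gaussian width at most $w$. General-purpose estimators use $\mathcal K$ as a black box, through projections, convex programs or denoisers. We prove unconditional lower bounds for such estimators, in the worst case over $\mathcal K$, allowing unlimited computation and $\exp(o(w^2/\log p))$ adaptive calls. Let $\lambda$ be the variance of the conditional mean of the index given the response, and let $\log^2p\ll w^2\ll p/\log^2p$. For every fixed model with $\lambda>0$, weak recovery has a sharp threshold at $w^2/\lambda$ samples, and one projection of a linear statistic attains it. For every model with $\lambda=0$, including phase retrieval, $\Omega(p/\log^2p)$ samples are needed, even if $w$ is polylogarithmic. For noiseless real phase retrieval with polynomially many calls and $\sqrt{p\log p}\ll w^2\le p/\log p$, the threshold is $p/2$, the same as with no structure at all.

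## 1. Introduction

Much of the theory of high-dimensional linear models is modular. Prior knowledge about the parameter $\theta^*\in\mathbb R^p$ is encoded by a set $\mathcal K$, and the estimator calls a subroutine for $\mathcal K$. The required sample size is then governed by the Gaussian width $w(\mathcal K)$. This theory has been extended to single-index models (SIMs),

$$y\sim P(\,\cdot\mid z),\qquad z=\langle\theta^*,x\rangle,\qquad x\sim\mathcal N(0,I_p),\tag{1}$$

where the *channel* $P$ is an arbitrary conditional distribution. We keep three examples in mind.

- **One-bit Compressed Sensing (1-bit CS):** The response is a possibly noisy version of $\operatorname{sign}(z)$.
- **Noise in Monotone Transfer:** The response is $y=f(z+\epsilon)$, with $f$ strictly increasing and $\epsilon$ independent of $x$.
- **Phase Retrieval:** The response is $z^2$, possibly with noise.

Plan & Vershynin (2013) and Plan et al. (2017) estimate $\theta^*$ from the statistic $\sum_iy_ix_i$, by linear optimization over $\mathcal K$ or projection onto it. Chen & Banerjee (2017) replace this statistic by a general family of $U$-statistics with mean $\beta\theta^*$. Their error bound holds for every structure and is inversely proportional to $\beta$. Related guarantees are known for the generalized Lasso (Plan & Vershynin, 2016).

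These results leave two questions open. First, a linear statistic discards much of the information in the data. Can an estimator that calls the subroutine many times succeed with fewer samples? Second, for phase retrieval and many other channels, every such statistic has $\beta=0$. Is there then any general-purpose estimator whose sample size is controlled by the width?

There were reasons to hope so. Structured phase retrieval is statistically possible with a number of samples governed by the width (Eldar & Mendelson, 2014). Projected gradient descent achieves this from a good starting point (Soltanolkotabi, 2019). For $s$-sparse vectors, a starting point can be found with about $s^2\log p$ samples (Cai et al., 2016), which is polynomial in the width. For generative priors, however, Liu et al. (2021) need to maximize a quadratic form over $\mathcal K$, and Hand et al. (2018) use the internal structure of a random network.

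Existing lower bounds do not answer these questions. For sparse models there is evidence of polynomial gaps, from reductions based on planted clique conjectures (Brennan & Bresler, 2020) and from low-degree polynomials (Arpino & Venkataramanan, 2023). Damian et al. (2024) give statistical query and low-degree bounds for unstructured SIMs. The closest work to ours is Celentano et al. (2020), who bound the error of general first-order methods, including for sparse phase retrieval. Their setting has a fixed number of iterations, $n$ proportional to $p$, and priors with independent coordinates. Gupta et al. (2024) show, under a cryptographic assumption, that posterior sampling with diffusion priors can be hard for linear measurements.

In this paper we answer both questions in the negative for weak recovery, in the worst case over $\mathcal K$. Put $\lambda=\operatorname{Var}(\mathbb E[z\mid y])$. Suppose $n\lesssim p/\log^2p$ and $w^2\le p/\log p$. We show that an estimator which makes $Q$ calls and works for all sets of width at most $w$ must satisfy

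$$(1+o(1))\sqrt{n\lambda}+C\sqrt{\log p\cdot\log(pQ)}\ \ge\ w .\tag{2}$$

This holds for every channel and uses no complexity assumption. Both terms are sharp. The first is attained, with its constant, by one projection. The second is attained up to a constant in phase retrieval. Thus, when $w\gg\log p$, polynomially many calls do not lower the threshold $w^2/\lambda$. When $\lambda=0$, no polynomial in $w$ and $\log p$ bounds the number of samples they require.

Hiding one point of a set from an oracle is a classical device (Nemirovski & Yudin, 1983; Bárány & Füredi, 1987). The difficulty here is that the estimator also holds almost $p$ measurements of the hidden point. We show that these measurements do not yield even a long list of useful queries. The proof combines a decomposition of Bauerschmidt & Bodineau (2019) with a leave-one-out argument in the spirit of the cavity method (Talagrand, 2011).

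Section 2 defines black-box estimators and states the main results. Section 3 gives sharper results for $\lambda=0$. Section 4 contains the proofs, and Section 5 concludes. We write $c,C$ for positive absolute constants that may change from line to line.

## 2. Black-Box Estimation for Structured Parameter

### 2.1. Assumptions and Preliminaries

We observe $n$ independent samples from (1), with real responses. The parameter $\theta^*$ lies in a compact set $\mathcal K\subseteq\mathbb S^{p-1}$. Let $X$ be the matrix with rows $x_i$, and let $\mathbf z=X\theta^*$ and $\mathbf y=(y_1,\dots,y_n)$. The support function and the width of $\mathcal K$ are

$$h_{\mathcal K}(v)=\max_{\theta\in\mathcal K}\langle v,\theta\rangle,\qquad w(\mathcal K)=\mathbb E\,h_{\mathcal K}(g),\quad g\sim\mathcal N(0,I_p).$$

An estimator achieves *weak recovery* if $|\langle\hat\theta,\theta^*\rangle|$ exceeds a positive constant with probability tending to one.

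For $z\sim\mathcal N(0,1)$ and $y\sim P(\cdot\mid z)$, define

$$q(y)=\mathbb E[z\mid y],\qquad\lambda=\mathbb E\,q(y)^2\in[0,1].$$

This is the eigenvalue that underlies sliced inverse regression (Li, 1991). The statistics of Chen & Banerjee (2017) have kernel $\sum_{i\le m}q_i(y_1,\dots,y_m)x_i$ with bounded $q_i$, so that

$$\beta=\sum_{i\le m}\mathbb E[q_i(y_1,\dots,y_m)\,q(y_i)].$$

Hence $\lambda=0$ exactly when $\beta=0$ for every order $m$ and every choice of the $q_i$.

### 2.2. Black-Box Estimator

A *black-box estimator* knows the channel and an upper bound $w$ on the width. It sees $(X,\mathbf y)$, may use randomness and unlimited computation, and outputs a unit vector. It learns about $\mathcal K$ only through at most $Q\ge1$ adaptive calls of the following kinds.

**Projection:** Given $v\ne0$, return a maximizer of $\langle v,\theta\rangle$ over $\mathcal K$, with ties broken lexicographically. This is also a nearest point of $\mathcal K$ to $v$.

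**Convex Program:** Given a differentiable, strongly convex $F:\mathbb R^p\to\mathbb R$, return either its minimizer over $\operatorname{conv}\mathcal K$ or the minimizer of $F+\|\cdot\|_{\mathcal K}$, as requested. Here $\|\cdot\|_{\mathcal K}$ is the gauge of $\operatorname{conv}(\mathcal K\cup-\mathcal K)$. The function $F$ may depend on all the data.

**Sampling** (for finite $\mathcal K$)**:** Given $v$, return a random $\theta\in\mathcal K$ with probability proportional to $e^{\langle v,\theta\rangle}$.

The constrained and regularized estimators of Chen & Banerjee (2017) each make one call. Projected and proximal gradient methods make one call per iteration.

A sampling call draws from the posterior of the uniform prior on $\mathcal K$ under Gaussian noise. By Chebyshev's inequality, the average of $\lceil pQ/\eta^2\rceil$ draws is within $\eta$ of the posterior mean, except with probability $1/(pQ)$. So our lower bounds also cover methods that use a Bayes denoiser and tolerate an error $\eta\le1$ in its output, with $Q$ replaced by $2pQ^2/\eta^2$.

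### 2.3. Recovery Analysis

We begin with what one projection achieves. The argument is that of Plan & Vershynin (2013) and Plan et al. (2017), with the constant kept.

**Theorem 1.** *Let $a\in\mathbb R^n$ be a function of $(\mathbf z,\mathbf y)$, and let $\hat\theta$ be the projection of $\sum_ia_ix_i$. Put $B=\langle a,\mathbf z\rangle/\|a\|_2$, with $B=0$ and $\hat\theta$ arbitrary if $a=0$. For every $t>0$, with probability at least $1-e^{-t^2/2}$,*

$$B\,\big(1-\langle\hat\theta,\theta^*\rangle\big)\le w(\mathcal K)+t .$$

*If $a_i=q(y_i)$, $\lambda>0$ and $2\le n\le p$, then for every $\delta\in(0,1)$,*

$$\mathbb P\big(B<(1-\delta)\sqrt{n\lambda}\big)\le\frac{C\log p}{\delta^2n\lambda}.$$

The lower bounds use the *random instance of width $w$*. Draw $N=\lfloor e^{w^2/2}\rfloor$ independent uniform points $\theta_1,\dots,\theta_N$ on $\mathbb S^{p-1}$, independently of $X$. Let $\mathcal K$ be the unordered set of these points, and let $\theta^*=\theta_1$. Then $w(\mathcal K)\le\sqrt{2\log N}\le w$. By averaging, an estimator that fails on this instance also fails on some fixed pair $(\mathcal K,\theta^*)$.

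The following is our main result.

**Theorem 2.** *There are positive absolute constants $c_0,C,p_0$ such that the following holds for every channel. Let $p\ge p_0$, $n\le c_0p/\log^2p$, $w^2\le p/\log p$ and $\delta\in(0,1)$. Suppose that*

$$(1+\delta)\sqrt{n\lambda}+C\sqrt{\log p\cdot\log(pQ)}\le w .\tag{3}$$

*Then, on the random instance of width $w$, every black-box estimator with $Q$ calls satisfies*

$$\mathbb P\Big(|\langle\hat\theta,\theta^*\rangle|>\frac{w}{\sqrt p}\Big)\le\frac{C}{\delta^2\log p}.$$

Together, the two theorems give a dichotomy.

**Corollary 1.** *Fix a channel and $\delta\in(0,1)$. Let $p\to\infty$ with $w^2=o(p/\log^2p)$ and $\log(pQ)=o(w^2/\log p)$.*

1. *Suppose $\lambda>0$. If $n\ge(1+\delta)w^2/\lambda$, one projection achieves weak recovery for all $\mathcal K$ of width at most $w$. If $n\le(1-\delta)w^2/\lambda$, no black-box estimator with $Q$ calls does.*
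2. *Suppose $\lambda=0$. If $n\le c_0p/\log^2p$, no black-box estimator with $Q$ calls achieves weak recovery for all such $\mathcal K$.*

*Proof.* The assumptions imply $w\gg\log p$. For the positive statement, apply Theorem 1 to $\lceil(1+\delta)w^2/\lambda\rceil$ of the samples, with $a_i=q(y_i)$ and $t=\sqrt w$. This gives correlation at least $1-(1+\delta)^{-1/2}-o(1)$. For the negative statements, apply Theorem 2 with $\delta/2$, noting that $(1+\delta/2)\sqrt{1-\delta}<1$. ∎

**Remark:** The failure in part 2 is not caused by a lack of information. Unless $y$ is independent of $z$, there are a bounded $\alpha_1$ and a bounded continuous $\alpha_2$ with $\mathbb E\alpha_1(y)=0$ and $\mathbb E\alpha_1(y)\alpha_2(z)>0$. With high probability, all other points of the random instance have correlation at most $2w/\sqrt p=o(1)$ with $\theta^*$ in absolute value. By Hoeffding's inequality, maximizing $\sum_i\alpha_1(y_i)\alpha_2(\langle\theta,x_i\rangle)$ over $\mathcal K$ then returns $\theta^*$ from $O(w^2)$ samples. For $w^2=\log^3p$, the gap is between $O(\log^3p)$ and $\Omega(p/\log^2p)$ samples.

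**Remark:** The failure also occurs for sets with fast projections. Let $\mathcal K$ consist of the $s$-sparse unit vectors together with a uniform $\theta^*$. Its width is $O(\sqrt{s\log p})$, and projecting onto it takes time $O(p\log p)$. For projections and convex programs, Theorem 2 holds for this set with $\sqrt s$ in place of $w$. This is verified at the end of Section 4.3.

### 2.4. Application to 1-bit CS and Monotone Transfer

Throughout this subsection we work in the regime of Corollary 1.

For binary responses $q$ is affine, so $\lambda=\operatorname{Cov}(z,y)^2/\operatorname{Var}(y)$. In noiseless 1-bit CS the black-box threshold is therefore $(\pi/2)w^2$, and projecting $\sum_iy_ix_i$ attains it.

For $y=f(z+\epsilon)$, let $\phi_\epsilon$ and $\Phi_\epsilon$ be the density and distribution function of $z+\epsilon$. Since $\mathbb E[z\mid z+\epsilon=t]=-\phi_\epsilon'(t)/\phi_\epsilon(t)$, we have

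$$\lambda=\int\frac{(\phi_\epsilon')^2}{\phi_\epsilon}>0 .$$

The pairwise estimator of Chen & Banerjee (2017) uses $a_i=2\operatorname{rank}(y_i)-n-1$. The Glivenko–Cantelli theorem and Gaussian integration by parts give

$$\frac{B}{\sqrt n}\to\sqrt{12}\;\mathbb E[z\,\Phi_\epsilon(z+\epsilon)]=\sqrt{12}\int\phi_\epsilon^2 .$$

For Gaussian noise of variance $\sigma^2$, the black-box threshold is thus $(1+\sigma^2)w^2$, and the pairwise estimator succeeds above $(\pi/3)(1+\sigma^2)w^2$. It needs less than 5% more samples than the best black-box estimator that knows $f$.

## 3. Sharp Results for Phase Retrieval

For larger widths, the logarithms in the sample size can be removed. Call a channel *even* if $P(\cdot\mid z)=P(\cdot\mid-z)$. Even channels have $\lambda=0$.

**Theorem 3.** *Suppose $\lambda=0$. Put $b=1$ if the channel is even and $b=2$ otherwise. Let $p\ge p_0$ and $\delta\in(0,1)$. Assume that, for a large absolute constant $C$,*

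$$n\le\frac{(1-\delta)p}{2b},\qquad w^2\le\frac p{\log p},\qquad\delta w^4\ge Cp\log(pQ).$$

*Then, on the random instance of width $w$, every black-box estimator with $Q$ calls satisfies $|\langle\hat\theta,\theta^*\rangle|\le w/\sqrt p$ with probability at least $1-3/p$.*

Theorems 2 and 3 have matching upper bounds.

**Proposition 1.** *Let $y=z^2$ and $p\to\infty$, and fix $\delta,\gamma>0$. The following hold uniformly over $\mathcal K$ of width at most $w$ and $\theta^*\in\mathcal K$.*

1. *If $w^2=o(p)$ and $n\ge(1/2+\delta)p$, two projections give $|\langle\hat\theta,\theta^*\rangle|\to1$ in probability.*
2. *If $w\to\infty$ and $n\ge p^\gamma w^2$, then $2^k$ projections achieve weak recovery, where $k=\lceil9w^2/(\gamma\log p)\rceil$.*

**Remark:** For polynomial $Q$ and $\sqrt{p\log p}\ll w^2\le p/\log p$, the black-box threshold of noiseless phase retrieval is therefore $p/2$. This is the weak recovery threshold without structure (Mondelli & Montanari, 2019). In this regime the structure turns a weak estimate into an accurate one, but it does not help to find the weak estimate.

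**Remark:** For $w\gg\log p$ and $p^\gamma w^2\le n\le c_0p/\log^2p$, Theorem 2 and part 2 show that the optimal number of calls is $\exp(\Theta(w^2/\log p))$. So the factor $\log p$ in (2) cannot be removed.

## 4. Lemmas and Proofs

Put $L=\log p$ and $M^2=20L$. Let $H_k$ be the orthonormal Hermite polynomials. Besides Gaussian concentration and Pinsker's inequality, we use the following standard facts.

- For unit vectors $\theta,\theta'$, $\mathbb E\,H_j(\langle\theta,x\rangle)H_k(\langle\theta',x\rangle)=\mathbb 1\{j=k\}\langle\theta,\theta'\rangle^k$.
- A coordinate $\rho$ of a uniform point on $\mathbb S^{d-1}$, $d\ge2$, has density $c_d(1-\rho^2)^{(d-3)/2}$ with $c_d\asymp\sqrt d$. It satisfies $\mathbb P(|\rho|\ge t)\le2e^{-dt^2/2}$ and $\mathbb E\rho^{2k}\le(2k/d)^k$.
- For $n\le p$, the singular values of $X$ are within $\sqrt n+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012).
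- Under a density $e^{-U}$ with $\nabla^2U\succeq\alpha I$, $\alpha>0$, every smooth $F$ has $\operatorname{Var}F\le\alpha^{-1}\mathbb E\|\nabla F\|_2^2$ (Brascamp & Lieb, 1976).

By Jensen's inequality, $\mathbb Ee^{tq(y)}\le e^{t^2/2}$. So each of $|z|$ and $|q(y)|$ exceeds $M$ with probability at most $2p^{-10}$. Splitting at $M$ and applying Cauchy–Schwarz gives

$$\max\{\mathbb E\,q(y)^4,\ \mathbb E\,q(y)^2z^2\}\le M^2\lambda+Cp^{-5}.\tag{4}$$

### 4.1. Proof of Theorem 1

Let $\Pi$ be the orthogonal projection onto $(\theta^*)^\perp$. The vectors $\Pi x_i$ are independent of $(\mathbf z,\mathbf y)$. Conditionally on $(\mathbf z,\mathbf y)$ with $a\neq0$, we can therefore write

$$\frac{\sum_ia_ix_i}{\|a\|_2}=B\theta^*+\Pi g,\qquad g\sim\mathcal N(0,I_p).$$

Comparing the objective at $\hat\theta$ and at $\theta^*$ gives $B(1-\langle\hat\theta,\theta^*\rangle)\le h_{\mathcal K}(\Pi g)$. The right side is 1-Lipschitz in $g$, and its mean is at most $w(\mathcal K)$ by Jensen's inequality. Gaussian concentration proves the first claim.

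For the second claim we may assume $n\lambda\ge1$. By (4), both $\sum_iq(y_i)z_i$ and $\sum_iq(y_i)^2$ have mean $n\lambda$ and variance at most $CLn\lambda$. Except with probability $CL/(\delta^2n\lambda)$, the first sum is at least $(1-\delta/2)n\lambda$ and the second is at most $(1+\delta)n\lambda$. Then $B\ge(1-\delta)\sqrt{n\lambda}$. ∎

### 4.2. Directions That Can Be Computed from the Data

In this subsection $\theta^*$ is uniform on the sphere, $p$ is large, and $n\le c_0p/L^2$ with $c_0=10^{-6}$. A random vector is *observable* if it is a function of $(X,\mathbf y)$ and of auxiliary randomness independent of $(\theta^*,X,\mathbf y)$. Our goal is the following lemma.

**Lemma 1 (Lists of observable directions).** *Let $\delta\in(0,1)$, and let $u_1,\dots,u_{Q+1}$ be observable unit vectors. With probability at least $1-C/(\delta^2L)$,*

$$\sqrt p\,\max_j|\langle u_j,\theta^*\rangle|\le(1+\delta)\sqrt{n\lambda}+C\sqrt{L\log(pQ)} .$$

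We first show that the posterior of $\mathbf z$ concentrates around some center in every direction. We then show that this center is close to $\mathbf q=(q(y_1),\dots,q(y_n))$. The first step uses the decomposition of Bauerschmidt & Bodineau (2019).

**Lemma 2 (Weakly coupled coordinates).** *Let $\pi_1,\dots,\pi_n$ be probability measures on $[-M,M]$, and let $J$ be symmetric with $\|J\|_{\rm op}\le1/(8M^2)$. Let $\nu(d\mathbf z)\propto e^{\mathbf z^TJ\mathbf z/2}\prod_i\pi_i(dz_i)$. Then for every unit vector $a$ and every $t>0$,*

$$\nu\big(|\langle a,\mathbf z-\mathbb E_\nu\mathbf z\rangle|>t\big)\le2e^{-t^2/(4M^2)}.$$

*Proof.* Put $A=J+I/(4M^2)$, and absorb the compensating factors $e^{-z_i^2/(8M^2)}$ into the $\pi_i$. Then $A\succ0$ and $A^{-1}\succeq\frac83M^2I$. Let $\Lambda_i$ be the log moment generating function of the modified $\pi_i$, so that $0\le\Lambda_i''\le M^2$.

Fix $v\in\mathbb R^n$ and tilt $\nu$ by $e^{\langle v,\mathbf z\rangle}$. We have $e^{\mathbf z^TA\mathbf z/2}=\mathbb E\,e^{\langle\xi,\mathbf z\rangle}$ for $\xi\sim\mathcal N(0,A)$. So the tilted measure is a mixture of product measures, with mixing density proportional to

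$$\exp\Big(-\tfrac12\xi^TA^{-1}\xi+\sum_i\Lambda_i(\xi_i+v_i)\Big).$$

The negative logarithm of this density has Hessian at least $M^2I$. Given $\xi$, the coordinate $z_i$ has mean $\Lambda_i'(\xi_i+v_i)$ and variance at most $M^2$. The Brascamp–Lieb inequality now gives

$$\operatorname{Var}\langle a,\mathbf z\rangle\le M^2+M^{-2}\,\mathbb E\sum_ia_i^2\Lambda_i''(\xi_i+v_i)^2\le2M^2 .$$

This holds under every tilt, so $\log\mathbb E_\nu e^{s\langle a,\mathbf z-\mathbb E_\nu\mathbf z\rangle}\le M^2s^2$ for all $s$. Chernoff's bound finishes the proof. ∎

Put $\kappa=1/(24M^2)$. Let $\mathcal E$ be the event that $\|\mathbf z\|_\infty\le M$ and all singular values of $X/\sqrt p$ lie in $[1-\kappa,1+\kappa]$. Since $\sqrt{n/p}\le\kappa/2$, we have $\mathbb P(\mathcal E^c)\le p^{-9}$.

**Lemma 3 (Concentration of the posterior).** *There is a function $\tilde{\mathbf m}$ of $(X,\mathbf y)$, with $\|\tilde{\mathbf m}\|_\infty\le M$, such that every observable unit vector $a\in\mathbb R^n$ satisfies*

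$$\mathbb P\big(\mathcal E,\ |\langle a,\mathbf z-\tilde{\mathbf m}\rangle|>t\big)\le4e^{-t^2/(4M^2)},\tag{5}$$

*and every observable unit vector $u\in\mathbb R^p$ satisfies*

$$\mathbb P\big(\mathcal E,\ \sqrt p\,|\langle u,\theta^*\rangle|>(1+2\kappa)\|\tilde{\mathbf m}\|_2+t\big)\le6e^{-ct^2/L}.\tag{6}$$

*Proof.* Let $G=XX^T/p$. Given $X$, the vector $G^{-1/2}\mathbf z$ has the law of the first $n$ coordinates of $\sqrt p\,\theta^*$. Following Diaconis & Freedman (1987), we compare this law with $\mathcal N(0,I_n)$. As a function of the squared norm $s$, the density ratio is

$$r(s)\propto e^{s/2}(1-s/p)_+^{(p-n-2)/2}.$$

It is maximal at $s_0=n+2$, and $(\log r)''\ge-2/p$ on $[0,p/2]$. Hence

$$r(s)\ge r(s_0)\big(1-(s-s_0)^2/p\big)\qquad\text{for all }s\ge0,$$

the right side being negative for $s>p/2$. Averaging over $s\sim\chi^2_n$ gives $1\ge r(s_0)(1-(2n+4)/p)$, so $r\le2$.

The law of $(X,\mathbf z,\mathbf y)$ is thus at most $2\tilde{\mathbb P}$. Here $\tilde{\mathbb P}$ has the same law of $X$ and the same channel, but $\mathbf z\mid X\sim\mathcal N(0,G)$.

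Let $\pi(\cdot\mid y)$ be the conditional law of $z$ given $y$ in (1). Under $\tilde{\mathbb P}$, the law of $\mathbf z$ given $(X,\mathbf y)$ and $\|\mathbf z\|_\infty\le M$ is proportional to

$$\exp\big(\tfrac12\mathbf z^T(I-G^{-1})\mathbf z\big)\prod_i\mathbb 1\{|z_i|\le M\}\,\pi(dz_i\mid y_i).$$

Let $\tilde{\mathbf m}$ be its mean, or $0$ if this measure vanishes. Under the singular value condition, $\|I-G^{-1}\|_{\rm op}\le3\kappa=1/(8M^2)$. So Lemma 2 gives (5).

For (6), let $\theta_\perp$ be the component of $\theta^*$ in $\ker X$, and put $a_u=\sqrt p\,(XX^T)^{-1}Xu$. Then

$$\sqrt p\,\langle u,\theta^*\rangle=\langle a_u,\tilde{\mathbf m}\rangle+\langle a_u,\mathbf z-\tilde{\mathbf m}\rangle+\sqrt p\,\langle u,\theta_\perp\rangle .$$

On $\mathcal E$ we have $\|a_u\|_2\le1+2\kappa$. This bounds the first term, and (5) controls the second. Given $(X,\mathbf z,\mathbf y)$, the vector $\theta_\perp$ is uniform on a sphere of radius at most one in $\ker X$, whose dimension is at least $p/2$. So the third term exceeds $t$ in absolute value with probability at most $2e^{-t^2/4}$. ∎

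**Lemma 4 (Location of the center).** $\ \mathbb E\|\tilde{\mathbf m}-\mathbf q\|_2^2\le C(L+n\lambda/L)$.

*Proof.* Let $\mathbf m=\mathbb E[\mathbf z\mid X,\mathbf y]$, and define

$$V=p\,\sup_u\mathbb E\langle u,\theta^*\rangle^2\in[1,p],$$

where $u$ ranges over observable unit vectors. We bound $\mathbb E\|\tilde{\mathbf m}-\mathbf q\|_2^2$ in terms of $V$, and then $V$ in terms of itself.

*Step 1: the other samples say little about $z_1$.* Let $D=(x_i,y_i)_{i\ge2}$ and $W=(x_1,D)$. Let $\theta'$ be a draw from the posterior of $\theta^*$ given $D$, made with auxiliary randomness, and put $R=\langle\theta^*,\theta'\rangle$. Both $\theta'$ and the direction of $\mathbb E[\theta^*\mid D]$ are observable. Therefore

$$\mathbb ER^2\le V/p,\qquad\mathbb ER=\mathbb E\|\mathbb E[\theta^*\mid D]\|_2^2\le V/p .$$

Let $\mu$ be the law of $z_1$ given $W$. It has compact support. If its Hermite coefficients are square summable, they define its density with respect to $\mathcal N(0,1)$, because the two measures then have the same moments and entire Laplace transforms. Relative entropy is at most the $\chi^2$ divergence, and $x_1$ is independent of $(\theta^*,D)$. So the mutual information satisfies

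$$I(z_1;W)\le\sum_{k\ge1}\mathbb E\Big(\int H_k\,d\mu\Big)^2=\sum_{k\ge1}\mathbb ER^k\le\mathbb ER+2\,\mathbb ER^2+\mathbb E\frac{\mathbb 1\{|R|>1/2\}}{1-|R|}.$$

To bound the last term, project $\theta^*$ and $\theta'$ onto the orthogonal complement of $x_2,\dots,x_n$, which has dimension $d=p-n+1$. Let $\varrho$ be the length of the first projection and $\varphi$ the angle between the two projections. By rotation invariance, $\varrho$ and $\varphi$ are independent, with

$$\varrho^2\sim\mathrm{Beta}\big(\tfrac d2,\tfrac{n-1}2\big),\qquad\sin^2\varphi\sim\mathrm{Beta}\big(\tfrac{d-1}2,\tfrac12\big),$$

where $\varrho=1$ if $n=1$. Moreover,

$$2(1-|R|)\ge1-R^2\ge\varrho^2\sin^2\varphi,\qquad|R|\le\sqrt{1-\varrho^2}+|\cos\varphi| .$$

It follows that $\mathbb E(1-|R|)^{-2}\le C$ and $\mathbb P(|R|>1/2)\le Ce^{-cp}$. By Cauchy–Schwarz the last term is at most $Ce^{-cp}$. Since $V\ge1$,

$$I(z_1;W)\le CV/p .\tag{7}$$

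*Step 2: $\mathbf m$ is close to $\mathbf q$.* Given $z_1$, the response $y_1$ is independent of $W$. Hence

$$I(z_1;W\mid y_1)\le I(z_1,y_1;W)=I(z_1;W).$$

Let $\bar z$ be $z_1$ clipped to $[-M,M]$. Pinsker's inequality gives

$$\mathbb E\big(\mathbb E[\bar z\mid y_1,W]-\mathbb E[\bar z\mid y_1]\big)^2\le2M^2I(z_1;W\mid y_1).$$

Also $\mathbb E(z_1-\bar z)^2\le p^{-10}$. We have $m_1=\mathbb E[z_1\mid y_1,W]$ and $q(y_1)=\mathbb E[z_1\mid y_1]$. By (7) and exchangeability of the samples,

$$\mathbb E\|\mathbf m-\mathbf q\|_2^2\le CLnV/p .$$

*Step 3: $\tilde{\mathbf m}$ is close to $\mathbf m$.* Let $a$ be the unit vector along $\mathbf m-\tilde{\mathbf m}$, chosen arbitrarily if the difference vanishes. Then $\|\mathbf m-\tilde{\mathbf m}\|_2=\mathbb E[\langle a,\mathbf z-\tilde{\mathbf m}\rangle\mid X,\mathbf y]$. By Jensen's inequality and (5),

$$\mathbb E\|\mathbf m-\tilde{\mathbf m}\|_2^2\le CL+\mathbb E\big[\|\mathbf z-\tilde{\mathbf m}\|_2^2\,\mathbb 1_{\mathcal E^c}\big]\le CL .$$

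Together with Step 2, this gives

$$\mathbb E\|\tilde{\mathbf m}-\mathbf q\|_2^2\le CL+CLnV/p .\tag{8}$$

*Step 4: bounding $V$.* Integrating (6), and using (8) and $\mathbb E\|\mathbf q\|_2^2=n\lambda$, we get

$$V\le C\,\mathbb E\|\tilde{\mathbf m}\|_2^2+CL+p\,\mathbb P(\mathcal E^c)\le C(L+n\lambda)+\frac{CLn}{p}\,V .$$

Since $Ln/p\le1/L$, the last term is at most $V/2$ for large $p$. So $V\le C(L+n\lambda)$. Substituting this in (8) proves the lemma. ∎

**Proof of Lemma 1.** We have $\mathbb E(\|\mathbf q\|_2-\sqrt{n\lambda})_+^2\le CL$. This is immediate if $n\lambda<1$. Otherwise the left side is at most $\operatorname{Var}(\|\mathbf q\|_2^2)/(n\lambda)$, and (4) applies.

Put $\Xi=\big((1+2\kappa)\|\tilde{\mathbf m}\|_2-\sqrt{n\lambda}\big)_+$. Then

$$\Xi\le2\|\tilde{\mathbf m}-\mathbf q\|_2+2\big(\|\mathbf q\|_2-\sqrt{n\lambda}\big)_++2\kappa\sqrt{n\lambda},$$

so Lemma 4 gives $\mathbb E\,\Xi^2\le C(L+n\lambda/L)$. By Markov's inequality, $\Xi\le\delta\sqrt{n\lambda}+L$ except with probability $C/(\delta^2L)$.

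Finally, apply (6) to each $u_j$ with $t=C\sqrt{L\log(pQ)}$, and take a union bound. The events $\mathcal E^c$ and $\{\Xi>\delta\sqrt{n\lambda}+L\}$ do not depend on $j$, so they are counted only once. ∎

### 4.3. Proof of Theorem 2

**Lemma 5 (Hiding the parameter).** *Let $p$ be large and $w^2\le p/L$. Let $\tau\ge0$ satisfy*

$$(\tau+1)(1+1/L)+4\sqrt{\log(pQ)}\le w.\tag{9}$$

*Suppose that, for uniform $\theta^*$, every list of $Q+1$ observable unit vectors satisfies $\max_j|\langle u_j,\theta^*\rangle|\le\tau/\sqrt p$ with probability at least $1-\eta$. Then, on the random instance of width $w$, every black-box estimator with $Q$ calls satisfies $|\langle\hat\theta,\theta^*\rangle|\le\tau/\sqrt p$ with probability at least $1-\eta-2/p$.*

*Proof.* Let $\mathcal K'=\{\theta_2,\dots,\theta_N\}$. This set is independent of $(\theta^*,X,\mathbf y)$. We first show that, with probability at least $1-1/p$,

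$$\#\{\theta\in\mathcal K':\langle u,\theta\rangle>\tau/\sqrt p\}\ge pQ\qquad\text{for every unit vector }u.\tag{10}$$

Put $s=\tau+1$, so that $s^2/p\le1/L$. For fixed $u$ and uniform $\theta$, integrating the density over an interval of length $1/p$ gives

$$\mathbb P\big(\langle u,\theta\rangle\ge\tau/\sqrt p+2/p\big)\ge p^{-1}(1-s^2/p)^{p/2}\ge p^{-1}e^{-s^2(1+2/L)/2}.$$

By (9), $w^2\ge s^2(1+2/L)+16\log(pQ)$. The expected number of points of $\mathcal K'$ in this cap is therefore at least $(pQ)^8/(2p)\ge2(pQ)^2$. By Chernoff's bound, the cap contains fewer than $pQ$ points with probability at most $e^{-p^2/4}$. A union bound over a $1/p$-net of size at most $(3p)^p$ proves (10).

Now run the estimator on the true data, but answer its calls using $\mathcal K'$. Associate a vector $v_j$ with call $j$. For a projection or a sampling call, $v_j$ is the query. For a convex program with answer $\bar\theta$, let $v_j=-\nabla F(\bar\theta)$. Let $u_j$ be the direction of $v_j$, or a fixed unit vector if $v_j=0$. Let $u_{Q+1}$ be the output.

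All these vectors are observable. So with probability at least $1-\eta-1/p$, both (10) and $\max_j|\langle u_j,\theta^*\rangle|\le\tau/\sqrt p$ hold. On this event $h_{\mathcal K}(\pm v_j)=h_{\mathcal K'}(\pm v_j)$. We compare the answers for $\mathcal K$ and $\mathcal K'$.

*Projections.* The point $\theta^*$ is not a maximizer, so the answers agree.

*Convex programs.* The objective is $F+\Omega_{\mathcal K}$, where $\Omega_{\mathcal K}$ is the convex indicator of $\operatorname{conv}\mathcal K$ or the gauge. In both cases $\Omega_{\mathcal K}\le\Omega_{\mathcal K'}$, and the conjugate $\Omega^*_{\mathcal K}(v)$ is determined by $h_{\mathcal K}(\pm v)$. Optimality for $\mathcal K'$ means $v_j\in\partial\Omega_{\mathcal K'}(\bar\theta)$. Hence

$$\Omega_{\mathcal K}(\bar\theta)+\Omega^*_{\mathcal K}(v_j)\le\Omega_{\mathcal K'}(\bar\theta)+\Omega^*_{\mathcal K'}(v_j)=\langle v_j,\bar\theta\rangle .$$

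So $v_j\in\partial\Omega_{\mathcal K}(\bar\theta)$, and $\bar\theta$ is also the unique minimizer for $\mathcal K$.

*Sampling.* A draw for $\mathcal K$ can be generated from the draw for $\mathcal K'$ with an independent coin, which replaces it by $\theta^*$ with probability $e^{\langle v_j,\theta^*\rangle}/\sum_{\theta\in\mathcal K}e^{\langle v_j,\theta\rangle}$. By (10), this probability is at most $1/(pQ)$.

By induction on the calls, the two runs coincide except with additional probability $1/p$. ∎

**Proof of Theorem 2.** We may assume $\delta\ge L^{-1/2}$, since otherwise the claim is trivial. Lemma 1, applied with $\delta/2$, gives the hypothesis of Lemma 5 with $\eta=C/(\delta^2L)$ and

$$\tau=(1+\delta/2)\sqrt{n\lambda}+C_1\sqrt{L\log(pQ)},$$

where $C_1$ is an absolute constant. For large $p$ we have $(1+\delta/2)(1+1/L)\le1+\delta$. So (3) implies (9) if its constant is large enough. Since $\tau<w$, Lemma 5 proves the theorem. ∎

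For the sparse variant in Section 2.3, let $\mathcal K'$ be the set of $s$-sparse unit vectors. Then $h_{\mathcal K'}(u)\ge\sqrt{s/p}>\tau/\sqrt p$ for every unit $u$. This is the only consequence of (10) used for projections and convex programs.

### 4.4. Proof of Theorem 3

We use a weighted form of the second moment method, which Mondelli & Montanari (2019) applied to the unstructured problem. Let $\theta^*$ be uniform. Put $\zeta_k(y)=\mathbb E[H_k(z)\mid y]$ and $\lambda_k=\mathbb E\zeta_k(y)^2\le1$. Then $\lambda_1=0$, and for an even channel $\lambda_k=0$ for all odd $k$. In either case,

$$\sum_{k\ge0}\lambda_k|\rho|^k\le(1-\rho^2)^{-b}\qquad(|\rho|<1).$$

For $b=2$, this uses $1+\rho^2/(1-|\rho|)\le(1+\rho^2)/(1-\rho^2)$.

The likelihood may be singular, so we smooth it. For $s\in(0,1)$, let $X_s=sX+\sqrt{1-s^2}X'$, where $X'$ is an independent Gaussian matrix. Let $\mathbb P_0$ be the law under which $X$ and $\mathbf y$ are independent, with their usual marginals. By Mehler's formula, given $\theta^*=\theta$, the pair $(X_s,\mathbf y)$ has the square integrable density

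$$\ell_\theta=\prod_{i=1}^n\sum_{k\ge0}s^k\zeta_k(y_i)H_k(\langle\theta,x_i\rangle)$$

with respect to $\mathbb P_0$. With $\rho=\langle\theta,\theta'\rangle$, we obtain

$$\mathbb E_0\ell_\theta\ell_{\theta'}=\Big(\sum_ks^{2k}\lambda_k\rho^k\Big)^n\le(1-\rho^2)^{-bn}.$$

Put $d=p-2bn\ge\delta p$. The assumptions imply $\delta p\ge2$. Let $F$ be a continuous function with values in the Euclidean unit ball of $(\mathbb R^p)^{\otimes2k}$. For independent uniform $\theta,\theta'$, Cauchy–Schwarz gives

$$\mathbb E\langle F(X_s,\mathbf y),(\theta^*)^{\otimes2k}\rangle\le\Big(\mathbb E\,\rho^{2k}(1-\rho^2)^{-bn}\Big)^{1/2}\le\Big(\frac{c_p}{c_d}\Big)^{1/2}\Big(\frac{2k}{d}\Big)^{k/2}.$$

The second inequality holds because the factor $(1-\rho^2)^{-bn}$ turns the coordinate density in dimension $p$ into $c_p/c_d$ times the density in dimension $d$.

Let $s\to1$. The bound then extends to measurable $F$ with values in the unit ball, by approximation in $L^1$ of the law of $(X,\mathbf y)$. Take $F=u^{\otimes2k}$ for an observable unit vector $u$, conditioning on its auxiliary randomness. Markov's inequality with $k=\lfloor dt^4/(2e)\rfloor$ gives

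$$\mathbb P(|\langle u,\theta^*\rangle|\ge t)\le C\delta^{-1/4}\exp\big(-\delta pt^4/(4e)\big).$$

Set $\tau=w/2$ and $t=\tau/\sqrt p$. Since $\delta w^4\ge Cp\log(pQ)$, a union bound gives the hypothesis of Lemma 5 with $\eta=1/p$. The same assumption gives $w^2\ge C\log(pQ)$, so (9) holds. Lemma 5 completes the proof. ∎

### 4.5. Proof of Proposition 1

*Part 1.* We use the following result of Mondelli & Montanari (2019). For real Gaussian phase retrieval with $n/p\to\alpha>1/2$ and sufficiently small additive Gaussian noise, a spectral method returns a unit vector $u$ with $|\langle u,\theta^*\rangle|\ge\rho_0(\alpha)>0$, with probability tending to one. We can add such noise ourselves. Apply this method to $\lfloor(1+\delta)p/2\rfloor$ samples, and put $\rho=\langle u,\theta^*\rangle$.

From the remaining $n'\ge\delta p/2$ samples, form

$$v=\frac1{n'}\sum_i(y_i-1)\langle u,x_i\rangle x_i,\qquad\text{so that}\qquad\mathbb E[v\mid u]=2\rho\,\theta^* .$$

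The component of $v-2\rho\theta^*$ in $\operatorname{span}(u,\theta^*)$ has norm $O_P(1/\sqrt{n'})$. The orthogonal component is conditionally an isotropic Gaussian vector with coordinate variance $O_P(1/n')$. Therefore

$$\sup_{\theta\in\mathcal K}|\langle v-2\rho\theta^*,\theta\rangle|=O_P\big((w+1)/\sqrt{n'}\big)=o_P(1).$$

Projecting $v$ and $-v$ finds a maximizer $\hat\theta$ of $|\langle v,\theta\rangle|$ over $\mathcal K$. It satisfies $|\rho|\,|\langle\hat\theta,\theta^*\rangle|\ge|\rho|-o_P(1)$, which proves the claim.

*Part 2.* Split the sample in halves. For large $p$, $\mathbb P(z^2\ge\gamma L)\ge p^{-2\gamma/3}$. The expected number of responses above $\gamma L$ in the first half is thus at least $p^{\gamma/3}w^2/3\gg k$. With probability tending to one, its $k$ largest responses all exceed $\gamma L$.

For each of the $2^k$ choices of signs, project $\sum_i\pm\sqrt{y_i}\,x_i$, where the sum is over these $k$ samples. One choice has coefficients $z_i$, and for that choice $B\ge\sqrt{k\gamma L}\ge3w$. By Theorem 1 with $t=w/2$, the corresponding candidate has correlation at least $1/2$ with $\theta^*$, with probability tending to one.

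To select a candidate, let $\psi(z)=\mathbb 1\{|z|>1\}-\mathbb P(|z|>1)$, which is a function of $y$. Its Hermite expansion has only even terms. So $\mathbb E\,\psi(z)\psi(\langle\theta,x\rangle)$ is a fixed, strictly increasing function of $|\langle\theta,\theta^*\rangle|$. Since $k=o(n)$, Hoeffding's inequality shows that the second half of the sample estimates this quantity to within $o_P(1)$ for all candidates at once. The candidate with the largest estimate has absolute correlation at least $1/3$, with probability tending to one. ∎

## 5. Conclusion

We have shown that, with Gaussian measurements and in the regime of Corollary 1, one number decides whether black-box access to a structure yields sample sizes governed by its width. If $\lambda>0$, projecting the best linear statistic attains the exact worst-case threshold for weak recovery. If $\lambda=0$, a general-purpose estimator needs either nearly $p$ samples or a number of calls exponential in $w^2/\log p$. An efficient method for such models must therefore use more about the structure than the calls of Section 2.2 reveal, as methods for sparse vectors do.

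The bounds concern the worst structure of a given width, and they do not determine the optimal error above the threshold. For $\lambda=0$ and $w^2\lesssim\sqrt{p\log p}$, it remains open whether $p/\log^2p$ can be replaced by a constant multiple of $p$.
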